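# Chain-of-Thought without Step Boundaries: Commutation, Comprehension, and Quasi-Polynomially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain-of-Thought (CoT) demonstration is a concatenation of reasoning steps, each written by an atomic task. In the theory of Jiao et al. (2026), the prompt marks where demonstrations end but not where steps end, while the likelihood is evaluated with the steps already separated. We remove this side information and ask three questions: (1) *When do the demonstrations still determine the composition of tasks?* (2) *How many demonstrations are then enough?* and (3) *Do unambiguous steps and Hamming separation still guarantee fast comprehension?*

For two atomic tasks that write independent steps of bounded length, we prove a dichotomy. Either they commute under concatenation and their order can never be recovered, or every $L$-step composition is identified from $\exp((\log L)^{O(1)})$ demonstrations. Equivalently, quasi-polynomial trace reconstruction holds for every binary-input memoryless channel with bounded outputs for which reconstruction is possible at all. The same bound holds for history-dependent tasks whose next-token distributions are uniformly linearly independent. No polynomial bound holds in the dichotomy. We exhibit two tasks for which one demonstration suffices when the boundaries are shown, and $L^{\Omega(\log\log L)}$ are necessary when they are hidden.

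## 1 Introduction

The Bayesian account of prompting treats demonstrations as evidence about a latent task. Jiao et al. (2026) extend it to CoT by letting the latent object be a composition $\theta_1\circ\cdots\circ\theta_L$ of atomic tasks. Each step of each demonstration testifies about one of them. If admissible compositions differ in at least $K$ places, their bound on the posterior mass of wrong compositions decays exponentially in $mK$, where $m$ is the number of demonstrations.

This argument must know which tokens belong to which step. Yet a reasoning path $\boldsymbol y_1\circ\cdots\circ\boldsymbol y_L$ reaches the model as one string, and its steps have variable lengths. Punctuation may reveal the boundaries, but nothing in the framework requires it to. A reader who sees only the prompt has to sum over all ways of cutting the string.

We study what this costs. Task identification can become impossible, and for two tasks with independent steps a single identity decides whether it does. When it remains possible, the cost is at most quasi-polynomial in $L$, and it can exceed every polynomial.

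### 1.1 Related Works

**Prompting from a Bayesian Perspective.** The latent-task model is due to Xie et al. (2022), and ambiguity was used by Jiang (2023). Theories of multi-step demonstrations include Hu et al. (2024), Ton et al. (2024), Tong et al. (2026) and Jiao et al. (2026). As far as we know, they take the division into steps as given. In practice it may have to be inferred by a separate procedure (Aichberger et al., 2026).

**Trace Reconstruction.** Replacing each symbol of a word by an independent random string defines a synchronization channel (Dobrushin, 1967). Recovering the word from several outputs is trace reconstruction (Batu et al., 2004). For the deletion channel, De et al. (2017) and Nazarov and Peres (2017) proved that $\exp(O(L^{1/3}))$ traces suffice, and Chase (2021a) obtained $\exp(\widetilde O(L^{1/5}))$.

Burudgunte, Valiant and Wang (2026) obtained a quasi-polynomial bound for that channel. We cite their work from memory and use none of its statements, but the strategy of Appendix B should be credited to them. It passes from one scale to the next by multiplying statistics and applying a linearity test in the spirit of Blum et al. (1993).

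The broadest class of channels with a subexponential bound that we know is that of Cheraghchi et al. (2022). They prove $\exp(O(L^{1/3}))$ for *oblivious* channels with sub-exponential output lengths, whenever reconstruction from single-position means is possible. An oblivious channel applies the same random pattern of replications and insertions to either input bit.

The best lower bound for deletions that we can cite is $\widetilde\Omega(L^{3/2})$ (Chase, 2021b). Rivkin et al. (2025) prove $\exp(\Omega(\sqrt L))$ for a continuum of input symbols. Stronger bounds for deletions may have appeared recently, so we claim no priority for superpolynomial growth as such. Our lower bound concerns two fixed tasks whose steps have no ambiguity at all.

**Free Algebras.** Two noncommuting polynomials in noncommuting variables generate a free algebra (Cohn, 1985), and two commuting ones are polynomials in a common element (Bergman, 1969). The qualitative part of our dichotomy is therefore classical. These theorems give no lower bound on the distance between distinct products.

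**Summary of Research Gap.** CoT theory assumes that steps are separated, and trace reconstruction treats channels of special forms. Neither covers arbitrary atomic tasks, whose lengths may depend on the task and on the tokens written.

### 1.2 Contributions

- We prove that two atomic tasks either commute or have all their compositions identified from quasi-polynomially many demonstrations (Theorem 1). The main new tool is Lemma 6, which turns any failure of commutation into statistics that count hidden steps.
- We extend the upper bound to any fixed number of tasks under a linear independence condition (Theorem 2), and to tasks that depend on the entire history (Theorem 3).
- We show that hiding the boundaries can raise the number of demonstrations from one to $L^{\Omega(\log\log L)}$, even under $K$-separation with $K\ge L^{0.99}$ (Theorem 4).

### 1.3 Organization

Sections 2 and 3 give the notation and the model. Section 4 treats independent steps and Section 5 treats history-dependent steps. Section 6 presents the lower bound. The longer proofs are in the appendices.

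## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary, and let $|v|$ be the length of a string $v\in\mathcal V^*$. Finitely supported functions on $\mathcal V^*$ are multiplied by concatenation:
$$(fg)(v)=\sum_{v=v'\circ v''}f(v')g(v'').$$
The unit $1$ is the point mass at the empty string. The norm $\|f\|_1=\sum_v|f(v)|$ is submultiplicative, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$.

An *$N$-token event* prescribes the length of a string and its tokens at no more than $N$ given positions. We write
$$\|f\|_{(N)}=\max\Big\{\Big|\sum_{v\in B}f(v)\Big| : B\text{ is an }N\text{-token event}\Big\}.$$
For distributions, $\|P-P'\|_{(N)}\le\mathrm{TV}(P,P')$.

Throughout, $L\ge2$. The letter $C$ denotes constants that may depend on the atomic tasks and may change from line to line.

## 3 Setup

Let $\Theta$ be a finite set of atomic tasks. A composition $w=w_1\circ\cdots\circ w_L\in\Theta^L$ is drawn from a prior $\tilde q$. The prompt is
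$$\mathcal P_m=\boldsymbol x^{(1)}\circ\boldsymbol Y^{(1)}\circ\boldsymbol t_{delim}\circ\cdots\circ\boldsymbol x^{(m)}\circ\boldsymbol Y^{(m)}\circ\boldsymbol t_{delim},\qquad \boldsymbol Y^{(i)}=\boldsymbol y^{(i)}_1\circ\cdots\circ\boldsymbol y^{(i)}_L,$$
where task $w_j$ writes step $\boldsymbol y_j^{(i)}$. The queries $\boldsymbol x^{(i)}$ are generated from the preceding text by a rule that does not involve $w$. The reader observes each query and each string $\boldsymbol Y^{(i)}$, but not the division into steps.

**Definition 1 (Ambiguity).** The ambiguity of the prompt is $\mathcal A(\mathcal P_m)=1-\max_w\tilde q(w\mid\mathcal P_m)$.

This is the quantity of Jiao et al. (2026), applied to compositions. Its expectation is the smallest error probability of any rule for recovering $w$. We study the exact posterior, so pretraining error and prior mismatch play no role.

**Lemma 1.** Suppose that, given any preceding text and query, the laws of the next reasoning path under any two distinct compositions are at total variation distance at least $\eta$. Then for every prior,
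$$\mathbb E\,\mathcal A(\mathcal P_m)\le|\Theta|^Le^{-m\eta^2/2}.$$

*Proof.* Distributions at distance at least $\eta$ satisfy $\sum\sqrt{PP'}\le\sqrt{1-\eta^2}\le e^{-\eta^2/2}$. Summing out the demonstrations from last to first gives, for $w\ne w'$,
$$\sum_{\mathcal P}\sqrt{\tilde q(\mathcal P\mid w)\,\tilde q(\mathcal P\mid w')}\le e^{-m\eta^2/2}.$$
For fixed $\mathcal P$, each joint probability $\tilde q(\mathcal P,w)$ is at most its geometric mean with the largest one. Hence $\mathbb E\mathcal A\le e^{-m\eta^2/2}\sum_{w\ne w'}\sqrt{\tilde q(w)\tilde q(w')}$, and the last sum is at most $|\Theta|^L$. ∎

## 4 Independent Reasoning Steps

**Assumption 1 (Independent Steps).** Given $w$, all steps are independent. Task $\theta$ writes a string with a finitely supported law $A_\theta$ of mean length $\mu_\theta>0$.

The tokens within a step may be dependent, and empty steps are allowed. A reasoning path then has law $P_w=A_{w_1}\cdots A_{w_L}$.

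Order can be lost completely. If one task writes one uniform token and another writes two, each step identifies its task, but the concatenation reveals only how often each task was used. For two tasks, commutation is the only obstruction.

**Theorem 1.** There is an absolute constant $c$ such that the following holds under Assumption 1 with $\Theta=\{0,1\}$.

1. If $A_0A_1=A_1A_0$, then under the uniform prior $\mathbb E\,\mathcal A(\mathcal P_m)\ge1-(L+1)2^{-L}$ for every $m$.
2. If $A_0A_1\ne A_1A_0$, then all distinct $w,w'\in\Theta^L$ satisfy
$$\mathrm{TV}(P_w,P_{w'})\ge\exp(-C\log^cL).$$
For every prior and every $\delta\in(0,1/2)$, we have $\mathbb E\,\mathcal A(\mathcal P_m)\le\delta$ once $m\ge\exp(C\log^cL)\log(1/\delta)$.

The second part follows from a stronger statement. Let $\nu_\theta\in\mathbb R^{\mathcal V}$ record the expected number of occurrences of each token in a step of task $\theta$.

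**Theorem 2.** There is an absolute constant $c\ge1$ such that the following holds under Assumption 1. Suppose that $\Theta$ consists of two noncommuting tasks, or that the vectors $(\nu_\theta)_{\theta\in\Theta}$ are linearly independent. Then all distinct $w,w'\in\Theta^L$ satisfy
$$\|P_w-P_{w'}\|_{(N)}\ge e^{-N},\qquad N=\lceil C\log^cL\rceil.$$

The proof is deferred to Appendix C.

*Proof of Theorem 1.* If the tasks commute, $P_w$ depends only on the number of ones in $w$. There are then at most $L+1$ distinct likelihood functions, so
$$1-\mathbb E\mathcal A=2^{-L}\sum_{\mathcal P}\max_w\tilde q(\mathcal P\mid w)\le(L+1)2^{-L}.$$
Otherwise, combine Theorem 2 with Lemma 1. ∎

**Comparison with trace reconstruction.** The deletion channel is the case in which task $\theta$ writes either the token $\theta$ or nothing. Theorem 1 also covers steps whose mean length depends on the task, and steps whose length depends on their content. It even covers tasks that write nothing but independent uniform tokens and differ only in when they stop. Its hypothesis can be checked on compositions of length two.

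## 5 History-Dependent Reasoning Steps

In Jiao et al. (2026), an atomic task is a next-token kernel $q(\cdot\mid\boldsymbol h,\theta)$ that may depend on the whole history $\boldsymbol h$. Theorem 2 transfers to this setting because it inspects only a few positions.

**Assumption 2 (Separated Kernels).** Given $w$, the lengths of the steps of each reasoning path are drawn first, independently of each other and of the preceding text. The length of a step has a finitely supported law of positive mean that depends only on its task. Each token is then drawn from $q(\cdot\mid\boldsymbol h,\theta)$, where $\theta$ is the task of the current step. There is $\gamma\in(0,1]$ such that
$$\Big\|\sum_\theta a_\theta\,q(\cdot\mid\boldsymbol h,\theta)\Big\|_1\ge\gamma\max_\theta|a_\theta|\qquad\text{for all }\boldsymbol h\text{ and all }a\in\mathbb R^\Theta.$$

For two tasks, it suffices that the two kernels are at total variation distance at least $\gamma$ at every history.

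**Theorem 3.** Under Assumption 2, for every prior and every $\delta\in(0,1/2)$, we have $\mathbb E\,\mathcal A(\mathcal P_m)\le\delta$ once $m\ge\exp(C\log^cL)\log(1/\delta)$. Here $C$ depends only on $\gamma$ and the length laws.

*Proof.* Fix the preceding text and the query. Label each token of the next reasoning path $\boldsymbol Y$ by the task that wrote it. The string of labels satisfies Assumption 1 over the vocabulary $\Theta$, and its vectors $\nu_\theta$ are positive multiples of the coordinate vectors. By Theorem 2, for $w\ne w'$ some event of the form "the length is $\ell$ and position $i_j$ has label $u_j$ for $j\le k$", with $k\le N$, has probabilities that differ by at least $e^{-N}$.

By Assumption 2 and the Hahn–Banach theorem, there are functions $\psi_\theta(\cdot\,;\boldsymbol h)$ bounded by $1/\gamma$ with
$$\sum_t\psi_\theta(t;\boldsymbol h)\,q(t\mid\boldsymbol h,\theta')=\mathbf 1\{\theta=\theta'\}.$$
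Let $\boldsymbol h_i$ be the text before token $Y_i$, and consider the observable
$$\mathbf 1\{|\boldsymbol Y|=\ell\}\prod_{j\le k}\psi_{u_j}(Y_{i_j};\boldsymbol h_{i_j}).$$
Condition on the step lengths and integrate the tokens from last to first. This shows that its expectation equals the probability of the label event. It is bounded by $\gamma^{-N}$, so the two laws of $\boldsymbol Y$ are at distance at least $\frac12(\gamma/e)^N$. Lemma 1 completes the proof. ∎

**Comparison with separated steps.** Theorem 3 needs no visible boundaries, Hamming separation, balance of the prior, or Markov property at the delimiters. In exchange it assumes separated kernels, and its number of demonstrations grows much faster with $L$.

## 6 The Price of Hidden Boundaries

Consider the following tasks $\theta\in\{0,1\}$ over the vocabulary $\{\mathtt0,\mathtt1\}$.

> *Write independent uniform tokens. If the first token equals $\theta$, stop after two tokens. Otherwise toss a fair coin and stop after one token or after three.*

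Writing $*$ for a uniform token, their laws are:

| Task | Probability $1/4$ | Probability $1/2$ | Probability $1/4$ |
|---|---|---|---|
| $0$ | $\mathtt1$ | $\mathtt0{*}$ | $\mathtt1{*}{*}$ |
| $1$ | $\mathtt0$ | $\mathtt1{*}$ | $\mathtt0{*}{*}$ |

The supports are disjoint, so one demonstration with visible boundaries determines the whole composition. The tasks do not commute, since $A_0A_1$ can write $\mathtt{10}$ and $A_1A_0$ cannot.

**Theorem 4.** For these tasks there is $c'>0$ with the following property. For every $\varepsilon\in(0,1)$ and all sufficiently large $L$, there is a set $\mathscr S\subseteq\{0,1\}^L$ with pairwise Hamming distances at least $L^{1-\varepsilon}$ such that, under the uniform prior on $\mathscr S$,
$$\mathbb E\,\mathcal A(\mathcal P_m)\ge1-\frac1L-m\,L^{-c'\varepsilon\log\log L}\qquad\text{for all }m.$$

The proof is deferred to Appendix D.

**Comparison with $K$-separation.** Here every step is unambiguous, the prior is balanced, the demonstrations are independent, and $K\ge L^{1-\varepsilon}$. Nevertheless the expected ambiguity tends to one for any polynomial number of demonstrations. The exponent $mK$ of Jiao et al. (2026) therefore depends on the reader knowing the division into steps.

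### 6.1 More Discussions

**Some restriction on history is necessary.** Use the vocabulary $\{\mathtt0,\mathtt1,\#\}$. After the token $\#$, let task $\theta\in\{0,1\}$ write $\theta+1$ copies of $\#$. Otherwise let it write either that string or the token $\theta$, with equal probability. Every step identifies its task. Distinct compositions have distinct laws, because the only output without $\#$ spells the composition. However, if $0^{L-2}01$ and $0^{L-2}10$ are run with the same coins, their outputs agree unless the first $L-1$ steps all avoid $\#$. Telling them apart takes $\Omega(2^L)$ demonstrations.

**Limitations.** Our bounds concern identifying the composition. Imitating it approximately is easier: for independent demonstrations and the uniform prior, the chain rule bounds the cumulative Kullback–Leibler loss of the Bayes predictor by $L\log|\Theta|$. We do not address running time. We also leave open the gap between $L^{\Omega(\log\log L)}$ and $\exp(O(\log^cL))$, and a full classification for three or more tasks.

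## Appendix A. Appendices Structure

Appendix B separates two point sets on the line by an exponential sum in the gaps between a few of their points. Appendix C places the steps of a composition at their expected starting times and recovers such sums from the visible tokens, which proves Theorem 2. Appendix D is independent of both and proves Theorem 4.

## Appendix B. Separating Point Sets

Let $\mathcal H_\kappa=\{s\in\mathbb C:|s|^2\le\kappa\operatorname{Re}s\}$. For a finite set $X\subset[0,\infty)$, define
$$S_X(s_1,\dots,s_k)=\sum_{t_1<\dots<t_k\text{ in }X}\exp\Big(-\sum_{l=1}^ks_l(t_l-t_{l-1})\Big),\qquad t_0=0.$$
A set is *1-separated* if its points are at mutual distance at least one.

**Proposition 1.** There is an absolute constant $c_1$, and for each $\kappa\in(0,1]$ a constant $C_\kappa$, such that the following holds. Let $\Lambda\ge3$ and let $X,Y\subset[0,\Lambda]$ be 1-separated. Suppose that some $t^*\in X$ satisfies
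$$X\cap[0,t^*)=Y\cap[0,t^*+1).$$
Then, with $T=C_\kappa\log^{c_1}\Lambda$, there are $1\le k\le T$ and $s_1,\dots,s_k\in\mathcal H_\kappa$ such that
$$|S_X(s_1,\dots,s_k)-S_Y(s_1,\dots,s_k)|\ge e^{-T}.$$

### B.1 Technical Lemmas

We use the Poisson–Jensen inequality. If $\Psi$ is entire, $|\Psi|\le M$ on $\operatorname{Re}s\ge\sigma$, and $a>0$, then
$$\int_{\mathbb R}\log\frac{M}{|\Psi(\sigma+i\omega)|}\cdot\frac{a\,d\omega}{\pi(a^2+(\omega-b)^2)}\le\log\frac M{|\Psi(\sigma+a+ib)|}.\tag{1}$$

The next lemma says that functions which differ at most frequencies also differ in a short product of small total frequency. Write $F^{+}=F$ and $F^{-}=\overline F$.

**Lemma 2.** Let $\delta,h\in(0,1]$ and let $F,G:[-1,1]\to\mathbb C$ be bounded by one. Suppose that $|F-G|\ge\delta$ on a measurable set $E$ whose complement in $[-1,1]$ has measure at most $1/10$. Then there are $r\in\{2,3,4\}$, points $\omega_l\in[-1,1]$ and signs $\epsilon_l$ with $|\sum_l\epsilon_l\omega_l|\le h$ and
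$$\Big|\prod_{l=1}^rF^{\epsilon_l}(\omega_l)-\prod_{l=1}^rG^{\epsilon_l}(\omega_l)\Big|\ge2^{-12}h\delta^5.$$

*Proof.* Suppose not. Two equal points with opposite signs give $\big||F|^2-|G|^2\big|<2^{-12}h\delta^5$. Hence $|F|,|G|\ge\delta/4$ on $E$.

On $E$, let $\varphi$ be the argument of $G/F$. Put $\eta=h\delta/16$, and let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. Dividing by the product of the values of $F$ shows that every admissible product of values of $G/F$ on $E$ is within $\eta$ of one. Therefore
$$\big||G/F|-1\big|\le\eta\ \text{ on }E,\qquad\Big\|\sum_l\epsilon_l\varphi(\omega_l)\Big\|\le2\eta\tag{2}$$
for all admissible tuples in $E$.

Let $d(x)$ be the supremum of $\|\varphi(a)-\varphi(b)\|$ over $a,b\in E$ with $|a-b|\le x$. By (2), $d(h)\le2\eta$.

Let $x\le1/2$, and let $a,b\in E$ satisfy $0\le a-b\le2x$. Choose $y\in[-1,0]$ such that $y$, $y+(a-b)/2$ and $y+a-b$ all lie in $E$. This is possible because the excluded values have measure at most $3/10$. Applying (2) to $(a,b,y+a-b,y)$ with signs $(+,-,-,+)$ gives
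$$d(2x)\le2d(x)+2\eta.$$
Iterating from the largest power of two not exceeding $h$ yields $d(1)+2\eta\le8\eta/h$.

Finally choose $b\in E\cap[0,1]$ and then $y\in[-1,0]$ with $y,y+b\in E$. The tuple $(b,y,y+b)$ with signs $(+,+,-)$ gives $\|\varphi(b)\|\le8\eta/h$. Thus $|F(b)-G(b)|\le\eta+8\eta/h<\delta$, a contradiction. ∎

We next define the statistics used in the induction. The constant function $1$ is a *probe* of size one. If $f_1,\dots,f_r$ are probes, $\operatorname{Re}s_l>0$, and each $\prec_l$ is either $<$ or $\le$, then
$$f^X(t)=f_1^X(t)\prod_{l=2}^r\ \sum_{u\in X,\ u\prec_lt}f_l^X(u)e^{-s_l(t-u)},\qquad t\in X,\tag{3}$$
is a probe. Its size is the sum of the sizes of the $f_l$. Its *exponents* are $s_2,\dots,s_r$ together with those of the $f_l$, so a probe of size $k$ has $k-1$ exponents. Probes are closed under conjugation and invariant under translation. The value $f^X(t)$ depends only on $X\cap(-\infty,t]$.

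Translate $X$ and $Y$ so that $t^*=0$. For every probe $f$, the measure
$$\Delta_f=\sum_{t\in X}f^X(t)\delta_t-\sum_{t\in Y}f^Y(t)\delta_t$$
is then supported on $[0,\infty)$. Put $\widehat\Delta_f(s)=\int e^{-st}\,d\Delta_f(t)$.

Call $f$ an *$(R,T)$-witness* if $R\le e^T$, both $|f^X|$ and $|f^Y|$ are bounded by $e^T$, and
$$|\widehat\Delta_f(s)|\ge e^{-T}\quad\text{for some }s\text{ with }\operatorname{Re}s=1/R,\quad|\operatorname{Im}s|\le21/R.$$
We will often use that $\sum e^{-t/R}\le2R$ over any 1-separated subset of $[0,\infty)$ when $R\ge1$.

**Lemma 3.** For $R\ge1$, the probe $1$ is an $(R,4R\log(8R))$-witness.

*Proof.* The measure $\Delta_1$ has an atom of mass one at zero, and its other atoms lie in $[1,\infty)$. So $|\widehat\Delta_1(2)|\ge1-2/(e^2-1)>1/2$. Also $|\widehat\Delta_1|\le4R$ on $\operatorname{Re}s\ge1/R$.

Apply (1) with $\sigma=1/R$, $a=2-1/R$ and $b=0$. The kernel is at least $1/8$ on $|\omega|\le1/R$. Some such $\omega$ therefore satisfies $\log\big(4R/|\widehat\Delta_1(1/R+i\omega)|\big)\le4R\log(8R)$. ∎

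**Lemma 4.** There is an absolute constant $C_*\ge100$ with the following property. If $R\ge C_*$ and $f$ is an $(R,T)$-witness of size $k$, then there is an $(R^{3/2},10C_*T)$-witness of size at most $4k$. Each of its exponents is an exponent of $f$ or $\bar f$, or lies in $\mathcal H_{4/\sqrt R}$.

*Proof.* Put $R'=R^{3/2}$, $T'=C_*T$ and $W=R'\sqrt{T'}$. Since $C_*\le R\le e^T$, we have $W\le e^{3T}$. The constants in $O(T)$ below are absolute and do not depend on $C_*$.

*Step 1: insert a Gaussian window.* Let
$$\Psi(s)=\int e^{-t^2/(2W^2)-st}\,d\Delta_f(t).$$
Let $Z$ be standard normal and put $z_0=W/(2R)$. At the witnessing point $s$,
$$\mathbb E\big[\Psi(s-Z/W)\mathbf 1\{|Z|\le z_0\}\big]=\int e^{-st}\,\mathbb P(|Z+t/W|\le z_0)\,d\Delta_f(t).$$
For $t\ge0$, Chernoff's bound gives $\mathbb P(|Z+t/W|>z_0)\le2e^{-z_0^2/2+t/(2R)}$. The right side above thus differs from $\widehat\Delta_f(s)$ by at most
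$$16R\,e^{T-RT'/8}\le\tfrac12e^{-T}.$$
Hence $|\Psi(s_0)|\ge e^{-T}/2$ at some $s_0$ with $\frac1{2R}\le\operatorname{Re}s_0\le\frac3{2R}$ and $|\operatorname{Im}s_0|\le21/R$.

*Step 2: lower the frequency.* Define
$$F_X(\omega)=\sum_{t\in X}f^X(t)e^{-t^2/(2W^2)-i\omega t},$$
and define $F_Y$ in the same way. Both are bounded by $M=4We^T$. Moreover $\Psi(i\omega)=F_X(\omega)-F_Y(\omega)$, and $|\Psi|\le2M$ on $\operatorname{Re}s\ge0$.

Apply (1) at $s_0$ with $\sigma=0$. The kernel is at least $R/3100$ on $|\omega|\le1/R$. By Markov's inequality, $|F_X-F_Y|\ge e^{-O(T)}$ on this interval outside a set of measure at most $1/(10R)$.

Now apply Lemma 2 to $F_X(\cdot/R)/M$ and $F_Y(\cdot/R)/M$, with $h=R/R'$. Conjugating $F_X$ replaces $f$ by $\bar f$ and $\omega$ by $-\omega$. We obtain $r\le4$, probes $f_l\in\{f,\bar f\}$, and frequencies with $|\omega_l|\le1/R$ and $|\sum_l\omega_l|\le1/R'$, such that
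$$\sum_{t_1,\dots,t_r\in X}\ \prod_{l=1}^rf_l^X(t_l)e^{-t_l^2/(2W^2)-i\omega_lt_l}$$
differs from the same sum for $Y$ by at least $e^{-O(T)}$.

Split the sums according to the first index at which $\max_lt_l$ is attained. One part still has a difference $D$ with $|D|\ge e^{-O(T)}$. After relabelling, this part is defined by constraints $t_l\prec_lt_1$ for $l\ge2$.

*Step 3: remove the window.* For real $\alpha$ and $x$,
$$e^{-x^2/2}=e^{\alpha^2/2}\,\mathbb E\big[e^{i\alpha Z}e^{(\alpha+iZ)x}\big].$$
Use this at $x=t_l/W$ with independent normals $Z_l$, taking $\alpha_1=-r\sqrt{T'}$ and $\alpha_l=\sqrt{T'}$ for $l\ge2$. Put
$$s_l=\frac{\alpha_l+iZ_l}W-i\omega_l,\qquad s'=-\sum_{l=1}^rs_l.$$
Then $s'$ and $s_2,\dots,s_r$ all have real part $1/R'$. Let $f_Z$ be the probe (3) built from these data. We get
$$D=e^{\sum_l\alpha_l^2/2}\ \mathbb E\big[e^{i\sum_l\alpha_lZ_l}\,\widehat\Delta_{f_Z}(s')\big],\qquad\tfrac12\sum_l\alpha_l^2\le9.5\,T'.$$

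For all values of the $Z_l$, we have $|f_Z|\le e^{4T}(2R')^3=e^{O(T)}$. Since $\Delta_{f_Z}$ is supported on $[0,\infty)$, also $|\widehat\Delta_{f_Z}(s')|\le e^{O(T)}$. The event $\max_l|Z_l|>5\sqrt{T'}$ has probability at most $8e^{-12.5T'}$. If $C_*$ is large enough, some outcome outside this event therefore satisfies
$$|\widehat\Delta_{f_Z}(s')|\ge e^{-10T'}.$$
For that outcome, $|\operatorname{Im}s'|\le21/R'$. For $l\ge2$ we have $|s_l|\le6/R'+1/R\le2/R$, and hence $|s_l|^2\le4R^{-1/2}\operatorname{Re}s_l$. Thus $f_Z$ is the required witness. ∎

### B.2 Main Result

*Proof of Proposition 1.* Put
$$J=\lceil\log_{3/2}\log\Lambda\rceil,\qquad R_0=\max\{C_*,(4^{J+5}/\kappa)^2\}.$$
Apply Lemma 3 at $R_0$ and then Lemma 4 $J$ times. This gives an $(R_J,T_J)$-witness $f$ of size $k\le4^J$, with
$$R_J\ge\Lambda,\qquad T_J=(10C_*)^J\cdot4R_0\log(8R_0).$$
Its $k-1$ exponents and its witnessing point $s$ all lie in $\mathcal H_{\kappa4^{-J}}$. By Cauchy–Schwarz, the sum of any subfamily of these $k$ numbers lies in $\mathcal H_\kappa$.

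Undoing the translation multiplies $\widehat\Delta_f(s)$ by $e^{-st^*}$, which has modulus at least $1/e$. Expand $\sum_{t\in X}f^X(t)e^{-st}$ as a sum over $k$-tuples of points, and group the tuples by their order type, including ties. There are at most $k^k$ types, and each is either wholly allowed or wholly excluded by the constraints in (3).

An allowed type with $k'$ distinct points contributes $S_X(s_1,\dots,s_{k'})$. Here $s_l$ is $s$ plus the exponents whose intervals cover the $l$-th gap, so $s_l\in\mathcal H_\kappa$. The same expansion holds for $Y$. Some type therefore gives a difference of at least $e^{-T_J-1}k^{-k}$. Since $J=O(1+\log\log\Lambda)$, the proposition follows. ∎

## Appendix C. Proof for Independent Reasoning Steps

Fix a reference task $0\in\Theta$, put $\Theta^+=\Theta\setminus\{0\}$, and let $g_\theta(z)=\sum_vA_\theta(v)z^{|v|}$. For $a\in(\Theta^+)^k$, define
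$$\Phi_w^a(z_0,\dots,z_k)=\sum_{\substack{j_1<\dots<j_k\\ w_{j_l}=a_l}}\ \prod_{l=0}^k\ \prod_{j_l<i<j_{l+1}}g_{w_i}(z_l),\qquad j_0=0,\quad j_{k+1}=L+1.$$
This polynomial marks $k$ steps with prescribed tasks and records the numbers of tokens between them. For fixed $w,w'$, let
$$M_k=\max_a\ \max_{|z_0|,\dots,|z_k|\le1}|\Phi_w^a-\Phi_{w'}^a|.$$
Note that $M_k=0$ for $k>L$. The marked steps are hidden from the reader, so we first bound $M_k$ by observable quantities.

### C.1 Technical Lemmas

Given a string $u=u_1\cdots u_n$ and $z=(z_0,\dots,z_n)$, represent each token $t$ by the matrix
$$\rho(t)=\operatorname{diag}(z_0,\dots,z_n)+\sum_{i:\,u_i=t}E_{i-1,i},$$
where $E_{i-1,i}$ is a matrix unit. Extend $\rho$ multiplicatively to strings and linearly to functions on strings.

The $(i,j)$ entry of $\rho(v)$ is a sum over the occurrences of $u_{i+1}\cdots u_j$ as a subsequence of $v$. Each occurrence contributes a monomial in $z$ determined by its positions and by $|v|$. In particular, $\rho(A_\theta)$ is upper triangular with diagonal entries $g_\theta(z_i)$.

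When the numbers $g_0(z_i)$ are distinct, there is a unique unit upper triangular $U$ for which $U^{-1}\rho(A_0)U$ is diagonal. Let $\beta_{\theta,u}(z)$ be the $(0,n)$ entry of $U^{-1}\rho(A_\theta)U$. This is a rational function whose denominator is a product of differences $g_0(z_i)-g_0(z_j)$.

Taking a contiguous principal block respects products of upper triangular matrices. For $i<j$, it follows that
$$\big(U^{-1}\rho(A_\theta)U\big)_{ij}=\beta_{\theta,\,u_{i+1}\cdots u_j}(z_i,\dots,z_j).\tag{4}$$

**Lemma 5.** Under either hypothesis of Theorem 2, there are $n\ge1$ and strings $(u^\lambda)_{\lambda\in\Theta^+}$ of length $n$ such that:

1. $\beta_{\theta,u}\equiv0$ for every $\theta$ and every $u$ with $1\le|u|<n$;
2. the matrix $B(z)=(\beta_{\theta,u^\lambda}(z))_{\lambda,\theta\in\Theta^+}$ satisfies $\det B\not\equiv0$.

*Proof.* Consider two noncommuting tasks, and suppose that every $\beta_{1,u}$ vanishes identically. By (4), $\rho(A_0)$ and $\rho(A_1)$ commute for every $u$ and generic $z$, and hence also at $z=0$. At $z=0$, the corner entry of $\rho(f)$ is $f(u)$. This forces $A_0A_1=A_1A_0$, a contradiction. So we may take a shortest string $u^1$ with $\beta_{1,u^1}\not\equiv0$.

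If the $\nu_\theta$ are linearly independent, take $n=1$. For $u=t$, let $d_{\theta,t}$ be the corner entry of $\rho(A_\theta)$. A $2\times2$ computation gives
$$\beta_{\theta,t}=d_{\theta,t}-d_{0,t}\,\frac{g_\theta(z_0)-g_\theta(z_1)}{g_0(z_0)-g_0(z_1)}\ \longrightarrow\ \nu_\theta(t)-\frac{\mu_\theta}{\mu_0}\nu_0(t)\qquad(z_0,z_1\to1).$$
The limiting vectors, indexed by $\theta\in\Theta^+$, are linearly independent. Some maximal minor is therefore nonzero. ∎

**Lemma 6.** With $n$ as in Lemma 5, for every $k\ge0$,
$$M_k\le L^{C(k+1)^3}\,\|P_w-P_{w'}\|_{(kn)}.$$

*Proof.* For $k=0$, $\Phi_w$ is the generating function of the total length, which is at most $CL$. The claim follows. Now let $1\le k\le L$ and put $N=kn$.

*Step 1: choose a well-conditioned point.* The maximum $M_k$ is attained for some $a^*$ at a point $\zeta$ of the torus. The polynomial $\Phi_w^{a^*}-\Phi_{w'}^{a^*}$ has degree at most $CL$ in each variable. By Bernstein's inequality, its modulus stays at least $M_k/2$ when each coordinate ranges over an arc of length $L^{-C}$ around $\zeta_l$. Draw $z_0,\dots,z_N$ independently, with $z_{ln}$ uniform on the $l$-th arc and the other coordinates uniform on the unit circle.

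For a fixed nonzero polynomial $Q$, the subset of the torus where $|Q|\le\epsilon$ has measure $O(\epsilon^b)$ for some $b>0$. To see this, factor $Q$ in its last variable, in which it has degree $d$. Either the leading coefficient is at most $\sqrt\epsilon$, or that variable is within $\epsilon^{1/(2d)}$ of a root. Induction on the number of variables gives the bound.

Apply this to $g_0(z)-g_0(z')$ and to the numerator of $\det B$. Each involves at most $n+1$ coordinates, whose joint density is at most $L^C$. A union bound over $O(L^2)$ events gives a point $z$ at which
$$|g_0(z_i)-g_0(z_j)|\ge L^{-C}\quad(i\ne j),\qquad|\det B_l|\ge L^{-C}\quad(1\le l\le k),$$
where $B_l=B(z_{(l-1)n},\dots,z_{ln})$. The entries of $B_l$ and $B_l^{-1}$ are then at most $L^C$ in modulus.

*Step 2: bound a corner entry.* For $\lambda\in(\Theta^+)^k$, form $\rho$ and $U$ from this $z$ and the string $u=u^{\lambda_1}\circ\cdots\circ u^{\lambda_k}$. The entries of $\rho(A_\theta)$ are bounded by $C$. Solving for the right and left eigenvectors of $\rho(A_0)$ by back substitution bounds the entries of $U$ and $U^{-1}$ by $L^{Ck}$. The entries in (4) obey a bound of the same form.

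Every entry of $\rho(P_w-P_{w'})$ is a sum of at most $L^{Ck}$ differences of probabilities of $N$-token events, with coefficients of modulus one. Consequently
$$\Big|\big(U^{-1}\rho(P_w-P_{w'})U\big)_{0,N}\Big|\le L^{Ck}\,\|P_w-P_{w'}\|_{(N)}.\tag{5}$$

*Step 3: isolate the terms with $k$ marks.* Expand the corner entry of $\prod_jU^{-1}\rho(A_{w_j})U$ over nondecreasing paths from $0$ to $N$. Since task $0$ has a diagonal matrix, a path can jump only at tasks in $\Theta^+$. By (4), the entry equals
$$\sum_r\ \sum_{0=i_0<\dots<i_r=N}\ \sum_{a\in(\Theta^+)^r}\Phi_w^a(z_{i_0},\dots,z_{i_r})\prod_{l=1}^r\beta_{a_l,\,u_{i_{l-1}+1}\cdots u_{i_l}}(z_{i_{l-1}},\dots,z_{i_l}).$$
Jumps shorter than $n$ have weight zero by Lemma 5. Thus $r\le k$, and $r=k$ forces $i_l=ln$.

Subtract the same expression for $w'$. The terms with $r<k$ contribute at most $L^{Ck^2}\max_{r<k}M_r$. The terms with $r=k$ form coordinate $\lambda$ of the vector
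$$(B_1\otimes\cdots\otimes B_k)\Big((\Phi_w^a-\Phi_{w'}^a)(z_0,z_n,\dots,z_{kn})\Big)_a.$$
Use (5) for every $\lambda$, invert the tensor product, and read off coordinate $a^*$. This gives
$$M_k\le L^{Ck^2}\Big(\|P_w-P_{w'}\|_{(kn)}+\max_{r<k}M_r\Big).$$
Induction on $k$ completes the proof. ∎

### C.2 Main Result

*Proof of Theorem 2.* Let $\mu=\min_\theta\mu_\theta$ and $\tau_\theta=\mu_\theta/\mu\ge1$. At the first index where $w$ and $w'$ differ, one of the two tasks belongs to $\Theta^+$. Call it $b$, and assume that it occurs in $w$. Set
$$X=\Big\{\sum_{i<j}\tau_{w_i}:w_j=b\Big\},\qquad Y=\Big\{\sum_{i<j}\tau_{w'_i}:w'_j=b\Big\}.$$
These sets satisfy the hypothesis of Proposition 1 with $\Lambda=CL$.

Since $g_0'(1)=\mu_0>0$, for small $s$ there is an analytic solution $z(s)$ of $g_0(z)=e^{-s\tau_0}$ with $z(0)=1$. It satisfies $z(s)=\exp(-s/\mu+O(|s|^2))$. Therefore
$$e_\theta(s):=e^{-s\tau_\theta}-g_\theta(z(s))=O(|s|^2),\qquad e_0(s)=0.$$
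On $\mathcal H_\kappa$ we have $|s|\le\kappa$ and $|s|^2\le\kappa\operatorname{Re}s$. We can thus fix $\kappa$, depending only on the tasks, so that on $\mathcal H_\kappa$
$$|z(s)|\le1,\qquad|g_\theta(z(s))|+2|e_\theta(s)|\le e^{-\operatorname{Re}s}+3|e_\theta(s)|\le1.\tag{6}$$

Take $T$, $k$ and $s_1,\dots,s_k$ from Proposition 1. The sum $S_X$ equals $\prod_{l\ge2}e^{-s_l\tau_b}$ times
$$\widetilde S_w=\sum_{\substack{j_1<\dots<j_k\\ w_{j_l}=b}}\ \prod_{l=1}^k\ \prod_{j_{l-1}<i<j_l}\Big(g_{w_i}(z(s_l))+e_{w_i}(s_l)\Big).$$
The prefactor is the same for $Y$ and has modulus at most one. Hence $|\widetilde S_w-\widetilde S_{w'}|\ge e^{-T}$.

Expand the products, and put $p=\lceil2(T+k\log L)\rceil+2$. By (6), for fixed $j_1,\dots,j_k$, the terms with more than $p$ factors $e_\theta$ have total modulus at most $2^{-p}$. Discarding them changes $\widetilde S_w-\widetilde S_{w'}$ by at most $2L^k2^{-p}\le e^{-T}/2$.

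Regard each remaining factor $e_\theta$ as an additional marked step. Its task lies in $\Theta^+$ because $e_0=0$. Group the terms by the list of additional marked tasks in each gap. There are at most $(2k|\Theta|)^p$ groups.

Each group is a coefficient of modulus at most one times a value of some $\Phi_w^a$ with at most $k+p$ marks. The arguments are among the $z(s_l)$, except for the last, which is $1$. Neither the coefficient nor the arguments change when $w$ is replaced by $w'$. It follows that
$$\max_{r\le k+p}M_r\ge\tfrac12e^{-T}(2k|\Theta|)^{-p}.$$
Since $k+p\le C\log^{c_1+1}L$, Lemma 6 proves the theorem with $c=3c_1+4$. ∎

## Appendix D. Proof for the Price of Hidden Boundaries

We use the tasks of Section 6. Let $\xi$ be the law of one uniform token. A composition can be executed by moving a pointer along an infinite stream of independent uniform tokens. Each step inspects the next token and advances by $2$, or by $2\pm1$ according to a fair coin. The output is the prefix ending at the final pointer.

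Write $f_{[j]}$ for the restriction of $f$ to strings of length $j$. The tokens beyond the final pointer remain uniform and independent of the output. For every composition $w$, including the empty one, and all sufficiently large $\ell$, this gives
$$\sum_{j\le\ell}(P_w)_{[j]}\,\xi^{\ell-j}=\xi^\ell.\tag{7}$$

### D.1 Technical Lemmas

**Lemma 7.** Every composition $w$ of length $n\ge1$ satisfies $\|(1-\xi)P_w\|_1\le14/\sqrt n$.

*Proof.* Run $w$ with two pointers on the same stream, started at positions $0$ and $1$. The resulting prefixes have laws $P_w$ and $\xi P_w$. Let the pointers share their coin when their gap is at most one, and use independent coins otherwise.

The gap $Z_j$ is then a nonnegative martingale with $Z_0=1$. Its increments are at most two in modulus, and it is absorbed at zero. While the gap is positive, the token inspected by the front pointer has not been inspected before. If the gap is at least two, that pointer uses its independent coin with probability $1/2$. If the gap is one, exactly one pointer uses the coin with probability $1/2$. In both cases the conditional variance of the increment is at least $1/2$.

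Let $\sigma$ be the first time that $Z_j=0$ or $Z_j\ge\sqrt n$. Optional stopping gives
$$\mathbb P(Z_{\sigma\wedge n}\ge\sqrt n)\le n^{-1/2},\qquad\tfrac12\,\mathbb E(\sigma\wedge n)\le\mathbb EZ_{\sigma\wedge n}^2\le\sqrt n+2\le3\sqrt n.$$
By Markov's inequality, $\mathbb P(Z_n\ne0)\le7/\sqrt n$. The two prefixes coincide when $Z_n=0$. ∎

**Lemma 8.** Let $E$ be a linear combination of laws of compositions, with coefficients summing to zero. For every integer $b\ge0$ and every composition $w$ of length $n\ge1$,
$$\|EP_w\|_1\le\frac{14}{\sqrt n}\sum_v\big||v|-b\big|\,|E(v)|.$$

*Proof.* Put $H_\ell=\sum_{j\le\ell}E_{[j]}\xi^{\ell-j}$. By (7), $H_\ell=0$ for large $\ell$. Since $H_\ell-H_{\ell-1}\xi=E_{[\ell]}$, the sum $H=\sum_\ell H_\ell$ satisfies $E=H(1-\xi)$.

Right multiplication by $\xi$ preserves the norm. The definition of $H_\ell$ and its eventual vanishing therefore give, respectively,
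$$\|H_\ell\|_1\le\sum_{j\le\ell}\|E_{[j]}\|_1,\qquad\|H_\ell\|_1\le\sum_{j>\ell}\|E_{[j]}\|_1.$$
Use the first bound for $\ell<b$ and the second for $\ell\ge b$. This yields $\|H\|_1\le\sum_j|j-b|\,\|E_{[j]}\|_1$. Now apply Lemma 7. ∎

The next lemma squares both the length and the distance, and gains an additional power of the length. Its first-order cancellation uses polynomials with a high-order zero at one, a classical device related to the mean-based lower bounds of De et al. (2017) and Nazarov and Peres (2017).

**Lemma 9.** Let $n$ be sufficiently large and let $\frac13\log n\le a\le\log^2n$. Suppose that two distinct compositions of length $n$ have laws with $\|P-P'\|_1\le e^{-a}$. Then two distinct compositions of some common length $n'\in[n^2,n^2\log^{15}n]$ have laws at $\ell_1$ distance at most $e^{-2a}n^{-1/4}$.

*Proof.* Put $\delta=e^{-a}$, $D=P'-P$, $r=\lceil4a\rceil$ and $t=r^3$. For large $n$ we have $2^t>(t^r+1)^r$. So two distinct sets $I,I'\subseteq\{0,\dots,t-1\}$ have equal power sums of all orders below $r$. Hence
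$$\sum_{j\in I}\zeta^j-\sum_{j\in I'}\zeta^j=(\zeta-1)^rQ(\zeta).$$
Each division by $\zeta-1$ takes partial sums of coefficients. The absolute values of the coefficients of $Q$ therefore sum to at most $t^{r+1}$.

Let $V_I$ be the product of $t$ factors, equal to $P'$ at positions in $I$ and to $P$ elsewhere. Put $M=(200t)^2n$ and $N=rM$. The new compositions are the corresponding concatenations with laws $P^NV_IP^N$ and $P^NV_{I'}P^N$. They are distinct, and their length $(2N+t)n$ lies in the stated range.

Expanding in $D$ gives $V_I-V_{I'}=E_1+E_2$, where
$$E_1=\sum_j\big(\mathbf 1_I(j)-\mathbf 1_{I'}(j)\big)P^jDP^{t-1-j},\qquad\|E_2\|_1\le2t^2\delta^2.$$
The last bound uses $t\delta\le1$.

*The first-order term.* Let $\mathsf L$ and $\mathsf R$ be left and right multiplication by $P$. They are commuting contractions, and
$$E_1=\widetilde Q(\mathsf L,\mathsf R)(\mathsf L-\mathsf R)^rD,$$
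where $\widetilde Q$ is the homogenization of $Q$ of degree $t-1-r$. Lemma 8 with $E=1-P$ and $b=0$ gives $\|(1-P)P^M\|_1\le28\sqrt{n/M}$. Thus $(\mathsf L-\mathsf R)\mathsf L^M\mathsf R^M$ has operator norm at most $56/(200t)\le1/(et)$, and
$$\|P^NE_1P^N\|_1\le te^{-r}.$$

*The remainder.* The function $E_2=V_I-V_{I'}-E_1$ is a combination of laws of compositions of length $tn$. Its coefficients sum to zero, and their absolute values sum to at most $4t$.

Under each of these laws, the output length is within $tn$ of $2tn$. By Hoeffding's inequality, it is within $\sqrt{2tnr}$ of $2tn$ except with probability at most $2e^{-r}$. Lemma 8 with $b=2tn$ gives
$$\|P^NE_2P^N\|_1\le\frac{14}{200\,tn\sqrt r}\Big(2t^2\delta^2\sqrt{2tnr}+8t^2ne^{-r}\Big)\le\frac{t^2\delta^2}{\sqrt n}+te^{-r}.$$

Finally, $e^{-r}\le\delta^4\le\delta^2n^{-2/3}$ and $t\le125\log^6n$. The two contributions sum to at most $\delta^2n^{-1/4}$ for large $n$. ∎

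### D.2 Main Result

*Proof of Theorem 4.* Fix a large $n_0$, and take two compositions of length $n_0$ that differ only in their first task. Lemma 8 with $E=A_0-A_1$ and $b=2$ bounds their $\ell_1$ distance by $14/\sqrt{n_0-1}\le n_0^{-1/3}$.

Iterate Lemma 9. This produces pairs of length $n_i=e^{b_i}$ at distance at most $e^{-a_i}$, where
$$a_0=\frac{b_0}3,\qquad a_{i+1}=2a_i+\frac{b_i}4,\qquad2b_i\le b_{i+1}\le2b_i+15\log b_i.$$
For large $n_0$, these relations preserve the hypothesis $b_i/3\le a_i\le b_i^2$.

We have $b_i\ge2^ib_0$, so $\sum_i(\log b_i)/b_i$ converges and $b_i=O(2^i)$. Also
$$\frac{a_{i+1}}{2^{i+1}}\ge\frac{a_i}{2^i}+\frac{b_0}8.$$
Hence $a_i=\Omega(i2^i)=\Omega(\log n_i\cdot\log\log n_i)$.

Given $L$, take the largest $i$ with $n_i\le L^{\varepsilon/2}$. Since $n_{i+1}\le n_i^3$, we have $n_i\ge L^{\varepsilon/6}$. Form $\lceil\log_2L\rceil$ consecutive groups, each containing $\lceil L^{1-\varepsilon}\rceil$ blocks of length $n_i$. For large $L$ these fit into $L$ steps. Fill each group with copies of one of the two compositions of the $i$-th pair, and pad to length $L$ with task $0$.

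Let $\mathscr S$ consist of all such choices. Then $|\mathscr S|\ge L$, and the Hamming distances are at least $L^{1-\varepsilon}$. Replacing one block at a time shows that any two of the laws are at total variation distance at most
$$\eta:=Le^{-a_i}\le L^{-c'\varepsilon\log\log L}$$
for large $L$.

Fix $w_0\in\mathscr S$. The law of the prompt under any $w\in\mathscr S$ is within $m\eta$ of its law under $w_0$. Therefore
$$1-\mathbb E\,\mathcal A(\mathcal P_m)=\frac1{|\mathscr S|}\sum_{\mathcal P}\max_{w\in\mathscr S}\tilde q(\mathcal P\mid w)\le\frac{1+|\mathscr S|\,m\eta}{|\mathscr S|}\le\frac1L+m\eta.$$
This completes the proof. ∎
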